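# ICA WITH A CUBIC SCORE ESTIMATE: LIMIT CYCLES, CHAOS AND APPROXIMATE SIMULATION OF ANY FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Babaie-Zadeh, Bahmani and Jutten showed that a cubic estimate of the score functions removes the spurious minima of Mutual Information (MI) for two identically distributed sources. We show that with more sources their algorithm need not converge, however small the step. Three suitably chosen sources give an attracting cycle or a horseshoe. With enough suitably chosen sources, any smooth flow on a closed manifold appears on an attracting manifold, up to a small error, a change of time unit and extra rotating phases. A weaker form of this holds with probability close to one for long samples of many independent Cauchy sources. The oscillations constructed are small, and their basins are open but may also be small.

## 1. INTRODUCTION

Let $\mathbf s=(s_1,\dots,s_n)^T$ be independent sources with zero mean and unit variance. After prewhitening, the outputs of an Independent Component Analysis (ICA) algorithm are $\mathbf y=W\mathbf s$, where $W$ is a rotation. The gradient of their MI involves their score functions. With estimates $\hat\psi_i$ of these functions, steepest descent reads

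$$W\leftarrow e^{\mu\Omega}W,\qquad \Omega_{ij}=E\{y_i\hat\psi_j(y_j)-y_j\hat\psi_i(y_i)\},\tag{1}$$

and its small-step limit is

$$\dot W=\Omega(W)W.\tag{2}$$

Entropy-based contrasts can have spurious local minima [2]. Babaie-Zadeh, Bahmani and Jutten [1] therefore take for $\hat\psi_i$ the least-squares approximation of the score by $y$ and $y^3$, an estimator of the type used in [3]. They prove that no spurious stable point remains for two identically distributed sources, and they leave more general cases open. Below, (1) and (2) always use this estimator.

Related work mostly concerns equilibria. FastICA can have spurious attracting points [4], whereas maximization of the $\ell_4$ norm over orthogonal matrices has no spurious maxima [5]. Oscillations have been observed numerically when crosstalk errors are added to an ICA rule [6], and chaos has been found in discrete ICA iterations with a constant learning rate [7]. Neither effect concerns an error-free rule with a vanishing step.

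We show that the estimator of [1] has a cost which two sources cannot reveal: the estimated gradient need not be the gradient of anything. For $n=2$, (2) is a flow on a circle with equilibria, so all its trajectories converge. For $n=3$, some sources give a stable oscillation, and others a horseshoe, while two outputs stay almost equal mixtures of two sources (Theorem 1). When $n$ is unrestricted, (2) can approximately simulate any smooth flow on a closed manifold (Theorem 2). The algorithm is fixed throughout, and only its input varies.

## 2. PRELIMINARY ISSUES

### 2.1 The estimated gradient

For a standardized variable $y$, put $\kappa_y=Ey^4-3$ and $\lambda_y=Ey^6-(Ey^4)^2$. The coefficient of $y^3$ in $\hat\psi_i$ is $-a_i$, where $a_i=\kappa_{y_i}/\lambda_{y_i}$ [1, Eq. (13)]. The linear term does not contribute to $\Omega$. Let $g_l,k_l,h_l$ be the cumulants of $s_l$ of orders 3, 4 and 6. Additivity of cumulants gives

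$$\Omega_{ij}=a_iC_{ij}-a_jC_{ji},\qquad C_{ij}=\sum_lk_lW_{il}^3W_{jl},\qquad\kappa_{y_i}=C_{ii},\tag{3}$$

$$\lambda_{y_i}=\sum_lh_lW_{il}^6-\kappa_{y_i}^2+9\kappa_{y_i}+6+10\Big(\sum_lg_lW_{il}^3\Big)^2.\tag{4}$$

Moments $m_0=1,m_1,\dots,m_6$ with a positive definite Hankel matrix belong to some probability law. They also belong to a smooth, compactly supported density, since the moments of such densities form a dense convex subset of this open set. When the odd moments vanish, the condition is $\kappa>-2$ and $\lambda>0$, and the density can be taken symmetric.

For $k_l>0$ and $h_l>k_l^2$, the *sparse field* is (2)–(4) with only the first two terms of (4) kept. Its denominators are positive by the Cauchy inequality. It is unchanged by the scaling $(k_l,h_l)\mapsto(Kk_l,K^2h_l)$. It is also the $C^1$ limit, as $K\to\infty$, of the field (2) of symmetric sources with cumulants $Kk_l$ and $K^2h_l$.

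### 2.2 Attracting manifolds

A closed invariant manifold is *normally attracting* if the linearized flow contracts its normal bundle exponentially, and faster than it contracts any tangent vector. A *trapping region* is a compact domain with smooth boundary on which the field points strictly inward. We use three classical facts. "Smooth" will mean of as high a finite order as needed.

**(A)** A normally attracting manifold is asymptotically stable and is the largest invariant set in some neighbourhood. It persists with these properties, and moves little in $C^1$, under $C^1$-small changes of the field or of its time-one map [8, 9]. Hyperbolic sets also persist.

**(B)** Consider a center manifold with stable complement, or a slow manifold made of exponentially stable equilibria of a fast subsystem [8]. It depends smoothly on parameters and attracts at a fixed rate on the fast time scale. A normally attracting manifold inside it, whose tangential rates are small on that scale, is normally attracting in the whole space.

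**(C)** A compact asymptotically stable set has arbitrarily small trapping neighbourhoods [10].

### 2.3 Nilpotent equilibria

For a real polynomial $P$ of degree $d$, write $D=d/dt$ and regard

$$P(D)x=x^2\tag{5}$$

as a vector field on $\mathbb R^d$. Scaling $x$ makes $P$ monic. The next lemma is the standard rescaling of a nilpotent singularity (see [11, 12]).

**Lemma 1** *Let $V_p$ be a smooth family of fields with $V_p(0)=0$. Suppose that at $p=p_0$:*

1. *the Jacobian has one nilpotent Jordan block of size $d$, and its other eigenvalues are stable;*
2. *the map from $p$ to the monic polynomial whose roots are the $d$ small eigenvalues is a submersion;*
3. *the equilibrium is a double zero, that is, $l\cdot V''(r,r)\ne0$ for left and right null vectors $l,r$.*

*Let $P$ be monic of degree $d$. Then there are parameters $p_\tau\to p_0$, as $\tau\to0$, for which the field on the center manifold, in magnified coordinates and in time $\tau t$, tends to (5) in $C^1$ on bounded sets.*

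*Proof:* Choose $p_\tau$ so that the polynomial in condition 2 is $\tau^dP(s/\tau)$. Let $x$ be the first Jordan coordinate. Then $x,Dx,\dots,D^{d-1}x$ are coordinates on the center manifold, and

$$\tau^dP(D/\tau)x=Q_\tau(x,\dots,D^{d-1}x),$$

where $Q_\tau$ has no constant or linear term. By condition 3, the coefficient $b$ of $x^2$ in $Q_0$ is nonzero. Substituting $x(t)=\tau^dX(\tau t)/b$ gives $P(D)X=X^2+o(1)$. □

## 3. THE MAIN IDEA

If the denominators $\lambda_{y_i}$ were one constant, (2) would be the gradient flow of Comon's contrast $\sum\kappa_{y_i}^2$ [13]. In fact each output sets its own gain. A small leak of an impulsive source into an output changes that gain greatly, and the gain acts back on the other leaks. We tune this feedback until Lemma 1 applies, so that the algorithm inherits the dynamics of (5).

**Example 1.** Let $P(s)=(s+1)(s^2-2\mu s+1)$. At $\mu=0$, (5) has a Hopf bifurcation whose cubic coefficient has real part

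$$\operatorname{Re}\frac{4/P(0)+2/P(2i)}{P'(i)}=\operatorname{Re}\frac{58+4i}{15(-2+2i)}=-\frac9{10}.$$

So (5) has a hyperbolic attracting periodic orbit for small $\mu>0$.

**Example 2.** Let $P(s)=s^3+s+\sqrt2c$. The substitution $y=\sqrt2c-2x$ turns (5) into the Michelson equation $y'''+y'+y^2/2=c^2$. By Wilczak's computer-assisted theorem [14], for some $c>0$ this equation has an orbit homoclinic to an equilibrium. The eigenvalues there are a real $\nu\ne0$ and a complex pair with real part $-\nu/2$. Shilnikov's theorem [15] then gives a suspended hyperbolic horseshoe.

Write $c=\cos\theta$ and $s=\sin\theta$, and let $R(\theta)$ have rows $(c,s,0)$, $(-s,c,0)$ and $(0,0,1)$.

**Theorem 1** *Fix a neighbourhood of $R(\pi/4)$. There are three independent sources, with smooth compactly supported densities and nonzero kurtoses, for which (2) has a hyperbolic attracting periodic orbit in this neighbourhood. For another such triple it has a hyperbolic horseshoe there. Both persist under small changes of the moments of order at most six.*

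*Proof:* **Step 1: a model system.** Consider

$$\dot X_1=d_1X_1-X_1^2-\alpha\Theta,\quad\dot X_2=d_2X_2-X_2^2+\Theta,\quad\dot\Theta=X_1-X_2.\tag{6}$$

Its characteristic polynomial at the origin is

$$z^3-(d_1+d_2)z^2+(d_1d_2+\alpha+1)z-(d_1+\alpha d_2).$$

At $(d_1,d_2,\alpha)=(\sqrt2,-\sqrt2,1)$ this equals $z^3$, and the map from parameters to coefficients has determinant $-4$. The Jacobian of (6) has rank two, with $r=(1,1,\sqrt2)$ and $l=(1,1,-\sqrt2)$, so $l\cdot V''(r,r)=-4$.

By Lemma 1 and the two examples, (6) has an attracting cycle for some parameters, and a horseshoe for others, with $\alpha$ arbitrarily close to 1. By (A) we may take $\alpha\ne1$. It remains to obtain such a system as a $C^1$ limit of (2).

**Step 2: the sources.** Let $\delta>0$ be small. Take sources with fourth cumulants $(9\delta,\,9k\delta,\,\delta^{-3})$, values of $\lambda$ equal to $(\ell,\,9,\,3\delta^{-6})$, and third cumulants $(g_1,g_2,0)$. Put $\gamma=20g_1g_2$. By Section 2.1 such sources exist when $k,g_1,g_2$ and $\ell-9$ are small.

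Write $W=e^{\delta\Xi}R(\theta)$, where $\Xi$ is skew, $\Xi_{12}=0$ and $\Xi_{i3}=x_i>0$. Define

$$\sigma_1=3\sqrt{c^4+ks^4},\qquad\Lambda_1=\ell c^6+9s^6+18c^2s^2+\gamma c^3s^3,$$

and define $\sigma_2,\Lambda_2$ by replacing $(c,s)$ with $(-s,c)$. Primes denote $\partial/\partial\theta$. All remainders below are smooth in all variables, including $\delta$.

For $i=1,2$, (3) and (4) give

$$A_i:=\frac{a_i}\delta=\frac{\sigma_i^2+x_i^4}{\Lambda_i+4x_i^6}+O(\delta),$$

where the term of order $\delta$ does not involve $x_{3-i}$. Up to $O(\delta^2)$, they also give

$$\frac{a_3}{\delta^3}=\frac13,\quad C_{i3}=x_i^3,\quad\delta^2C_{3i}=x_i,$$

$$\frac{C_{12}}\delta=\frac{\sigma_1\sigma_1'}2+x_1^3x_2,\quad\frac{C_{21}}\delta=-\frac{\sigma_2\sigma_2'}2+x_2^3x_1.$$

Compare $\Omega$ with

$$\dot WW^T=\delta\dot\Xi+\tfrac12\delta^2[\Xi,\dot\Xi]+O(\delta^3\dot\Xi)+\dot\theta\,e^{\delta\Xi}R'R^Te^{-\delta\Xi}.$$

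The result is

$$\dot x_i=A_ix_i^3-x_i/3+O(\delta^2),$$

$$\dot\theta=\tfrac12\delta^2\big[A_1\sigma_1\sigma_1'+A_2\sigma_2\sigma_2'+\dot x_1x_2-\dot x_2x_1+O(\delta^2)\big].$$

Put $v_i=x_i^2/\sigma_i$ and $Y_i=\Lambda_i/\sigma_i^3$. The system becomes $\dot v_i=F_i$, $\dot\theta=\delta^2F_0$, with $\partial F_i/\partial v_{3-i}=O(\delta^2)$. At $\delta=0$ we have $F_i=F(v_i,Y_i)$ and

$$F_0=\frac12\sum_{i=1}^2A(v_i,Y_i)\sigma_i'+\frac{x_1x_2}4\Big(\frac{F_1}{v_1}-\frac{F_2}{v_2}\Big),$$

where

$$A(v,Y)=\frac{1+v^2}{Y+4v^3},\qquad F(v,Y)=\frac{2v(3v-v^3-Y)}{3(Y+4v^3)}.$$

At $(v,Y)=(1,2)$,

$$F=F_v=0,\quad F_{vv}=-\tfrac23,\quad F_Y=-\tfrac19,\quad A=\tfrac13,\quad A_v=-\tfrac13.\tag{7}$$

**Step 3: tuning.** For $k=0$ and $\tan\theta=e^\psi$,

$$27Y_{1,2}=\ell+18e^{\pm2\psi}+18e^{\pm4\psi}+9e^{\pm6\psi}\pm\gamma e^{\pm3\psi}.$$

Given a small $\psi_0$, choose $\ell,\gamma$ so that $Y_1=Y_2=2$ at $\psi_0$. Up to $O(\psi_0^2)$, we then have $\ell=9$, $\gamma=-162\psi_0$ and $27\,\partial_\psi Y_{1,2}=\pm162+198\psi_0$. Hence

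$$-Y_1'/Y_2'=1+\tfrac{22}9\psi_0+O(\psi_0^2).$$

Fix $\psi_0\ne0$, and with it $\gamma$, so that this ratio is $\alpha$.

For any real $e_1,e_2$, consider the five equations

$$F_0=F_1=F_2=0,\qquad\partial F_i/\partial v_i=\delta e_i\quad(i=1,2)$$

in the unknowns $v_1,v_2,\theta,\ell,k$. At $\delta=0$ they hold at the point just chosen with $v_i=1$, because $\sigma_1+\sigma_2\equiv3$ when $k=0$.

Their linearization there is injective. Indeed, by (7) a null vector satisfies $dY_i=0$, then $dv_i=0$, and then $d(\sigma_1'+\sigma_2')=0$. Now

$$\sigma_1+\sigma_2=3+\tfrac32k\big(4/\sin^22\theta-3\big)+O(k^2)$$

and $\theta\ne\pi/4$, so $dk=0$. Finally, $Y_i'\,d\theta+d\ell/27=0$ for both $i$ forces $d\theta=d\ell=0$.

So the equations have a solution $(v_i^*,\theta^*,\ell,k)$ for small $\delta$. Put $v_i=v_i^*+\delta X_i$ and $\theta=\theta^*+\delta^2\Theta$, and use the time $\delta t$. By (7), the field tends in $C^1$, on bounded sets, to

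$$\dot X_i=e_iX_i-X_i^2/3-Y_i'\Theta/9,\qquad\dot\Theta=cs(X_1-X_2).$$

Since $Y_2'<0$, positive rescalings of $X$, $\Theta$ and time turn this into (6), with arbitrary $d_1,d_2$. Fact (A) completes the proof, and also allows a small perturbation making $k\ne0$. □

## 4. THE MAIN THEOREM

Let $f$ be a smooth vector field on a closed Riemannian manifold $M$, and let $0<\varepsilon<1$. For $\omega\in\mathbb R^m$, let $(f,\omega)$ be the field on $M\times\mathbb T^m$ which follows $f$ while $m$ phases rotate at constant speeds.

**Definition 1** *In each of the following, $m\ge1$, $|\omega|>1$ and $c>0$ may be chosen freely.*

*a) A field $V$ **simulates** $f$ within $\varepsilon$ if it has a normally attracting manifold $N$ with the following property. Some smooth map $\pi$, defined near $N$, takes $N$ diffeomorphically onto $M\times\mathbb T^m$ and takes $cV|_N$ to a field at $C^1$ distance less than $\varepsilon$ from $(f,\omega)$.*

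*b) It **tracks** $f$ within $\varepsilon$ if there are a trapping region $U$ and a smooth map $\pi$ of $U$ onto $M\times\mathbb T^m$ with $|c\,d\pi(V)-(f,\omega)\circ\pi|<\varepsilon$ on $U$.*

Simulation is a $C^1$-open property by (A), and it implies tracking by (C). Tracking is $C^0$-open. Neither $N$ nor $U$ contains an equilibrium.

**Theorem 2** *For every $f$ and $\varepsilon$ there are $n_0$ and $p>0$ such that:*

*a) For some $n_0$ independent symmetric sources with smooth compactly supported densities, (2) simulates $f$ within $\varepsilon$. The manifold can be placed in any given neighbourhood of the identity. It persists under small changes of the moments of order at most six.*

*b) Let $n\ge n_0$. Run the algorithm on $T$ independent samples of $n$ independent standard Cauchy sources, using sample averages for centering, whitening and all expectations. Then*

$$\liminf_{T\to\infty}\ \Pr\{\text{(2) tracks }f\text{ within }\varepsilon\}\ \ge\ 1-(1-p)^{\lfloor n/n_0\rfloor}.$$

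The proof needs two lemmas. Its general plan, to realize a given field on a center or slow manifold, follows Poláčik and Vakulenko [16]. The first lemma shares a single nonlinearity among many variables by giving each its own carrier frequency. A time-division analogue for delay equations is studied in [17].

**Lemma 2** *For some real polynomial $P$, (5) simulates $f$ within $\varepsilon$.*

*Proof:* **Step 1: intensities.** Embed $M$ in an open orthant $(0,\infty)^J$. Extend $f$ with a strong contraction towards $M$, so that $M$ is normally attracting, and write the extension as $\dot I_a=2I_aF_a(I)$.

By (A) we may replace the $F_a$ by $C^1$-close functions. We take finite sums

$$F_a=\sum_{b:\,a(b)=a}\gamma_b\Big(1-I_a\frac\partial{\partial I_a}\Big)\frac1{\Delta_b},\qquad\Delta_b=1+\beta_{ba}I_a+2\sum_{e\ne a}\beta_{be}I_e,\tag{8}$$

with real $\gamma_b\ne0$ and $\beta_{be}>0$. Here each term $b$ is assigned to one index $a(b)$.

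Such sums are dense. Differentiating in $\beta$ at $\beta=0$ shows that their closure contains $(1-j_a)I^j$ for every multi-index $j$. It therefore contains every polynomial multiple of $I_a^2$, and these are $C^1$-dense on compact boxes in the open orthant.

**Step 2: amplitudes.** Introduce complex variables $A_e$, with $I_e=|A_e|^2$. For each term $b$ introduce complex variables $H_b$, $E_b$ and $S_{be}^\pm$ for $1\le e\le J$. Let

$$\dot A_e=-i\sum_b\big(S_{be}^+\bar H_b+H_b\bar S_{be}^-\big).\tag{9}$$

Dropping the index $b$, and writing $a=a(b)$ and $B=S_a^-$, let

$$\begin{aligned}
\dot H&=K\Big[-H+i\gamma\sum_e\big(S_e^+\bar A_e+S_e^-A_e\big)\Big],\\
\dot S_e^+&=K\big[-S_e^++i(\beta_e/\gamma)HA_e\big],\\
\dot S_e^-&=K\big[-S_e^-+i(\beta_e/\gamma)H\bar A_e\big]\qquad(e\ne a),\\
\dot B&=K(B-E\bar B)-\eta H\bar A_a,\qquad\dot E=3K(B^2-E).
\end{aligned}\tag{10}$$

First take $\eta=0$. The last line has the circle of equilibria $|B|=1$, $E=B^2$. Its transverse eigenvalues are $K$ times the roots of $(z+1)(z^2+3z+6)$, so it is attracting.

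For fixed $A$ and $B$, the other equations of (10) are affine. Their homogeneous part makes $|H|^2+\sum(\gamma^2/\beta_e)|S_e^\pm|^2$, with $B$ omitted from the sum, decay at rate $2K$. Their equilibrium has $H=i\gamma BA_a/\Delta$.

At this equilibrium the two products in (9) cancel if $e\ne a$. If $e=a$, they add up to

$$i\gamma A_a\big(\beta_aI_a/\Delta^2+1/\Delta\big).$$

So as $K\to\infty$ the slow flow tends to $\dot A_a=A_aF_a(I)$, with each $B_b$ constant.

Fix a large $K$, and then a small $\eta>0$. By (A) and (B), the system (9)–(10) has a normally attracting manifold $N$ carrying a field as close as we like to $(f,0)$. The map $\pi$ consists of the projection of $I$ onto $M$ and the arguments of the $A_e$ and $B_b$.

**Step 3: frequencies.** Choose rationally independent numbers $\nu_b>\omega_e>0$. Assign frequencies as follows:

| variable | $A_e$ | $H_b$ | $S_{be}^\pm$ | $KE_b/\eta$ |
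|---|---|---|---|---|
| frequency | $\omega_e$ | $\nu_b$ | $\nu_b\pm\omega_e$ | $2(\nu_b-\omega_{a(b)})$ |

List these variables as $z_k$, with frequencies $\varpi_k$, and put $z_{-k}=\bar z_k$ and $\varpi_{-k}=-\varpi_k$. The only relations $\varpi_j+\varpi_l=\varpi_k$ among positive frequencies come from the triples

$$(H_b,A_e;S_{be}^+),\qquad(S_{be}^-,A_e;H_b),\qquad(B_b,B_b;E_b).$$

Hence (9)–(10) is exactly of the form

$$\dot z_k=Z_k(z):=\mu_kz_k+c_k\sum_{\varpi_j+\varpi_l=\varpi_k}z_jz_l,\tag{11}$$

with $\mu_k$ real and $c_k\ne0$. The sum is over ordered pairs of signed indices.

The torus which shifts the phases of the $A_e$ and $B_b$ acts on all the $z_k$ according to their frequencies. It commutes with (11), and so preserves $N$ by (A). These conclusions survive small changes of the $c_k$.

**Step 4: the polynomial.** Put

$$P_\tau(s)=Q(s)\prod_k(s-i\varpi_k-\tau\mu_k),\qquad Q(s)=\zeta^{-3}\prod_k(s-i\varpi_k+\zeta b_k)^3.$$

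The products are over signed indices, with $b_{-k}=\bar b_k$, $\operatorname{Re}b_k>0$ and $\zeta>0$. Thus $Q$ is real and its roots are stable.

As $\zeta\to0$, $P_0'(i\varpi_k)$ tends to $b_k^3$ times a nonzero constant depending only on the frequencies. Every nonzero complex number has a cube root with positive real part. We can therefore fix $Q$ so that $1/P_0'(i\varpi_k)$ is as close as we like to $c_k$, and then take these numbers as the $c_k$.

By partial fractions, $P_\tau(D)x=x^2$ is linearly equivalent to

$$\dot z_k=(i\varpi_k+\tau\mu_k)z_k+(c_k+O(\tau))x^2,\qquad\dot w=Lw+u_\tau x^2,$$

where $L$ is a stable matrix and $x-\sum z_k$ is linear in $w$. On the center manifold $w=O(|z|^2)$.

Replace $z$ by $\tau z$ and use the time $\tau t$. Then make the change of variables

$$z_k\mapsto z_k-\tau c_k\sum_{\varpi_j+\varpi_l\ne\varpi_k}\frac{z_jz_l}{i(\varpi_j+\varpi_l-\varpi_k)}.$$

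This gives

$$\dot z_k=i\varpi_kz_k/\tau+Z_k(z)+O(\tau),\tag{12}$$

with the error measured in $C^1$ on bounded sets.

Passing to the rotating frame shows that the time-one map of (12) is $O(\tau)$-close in $C^1$ to that of (11) followed by an element of the torus. These comparison maps form a compact family, and $N$ is normally attracting for each. So (A) applies uniformly and gives a nearby manifold for small $\tau$. It is invariant under the flow, being the largest invariant set of the time-one map near $N$.

Finally, $\pi$ sends the first term of (12) exactly to a constant field $(0,\omega)$, with $|\omega|$ large. Fact (B) completes the proof. □

**Lemma 3** *If an equation (5) of order $d$ simulates $f$ within $\varepsilon$, then so does a sparse field with $d+1$ sources. Its manifold $N$ can be placed in any neighbourhood of the identity, and the matrix $S=(a_iC_{ij})$ has positive definite symmetric part on $N$.*

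*Proof:* **Step 1: a limit system.** Number the sources $0,\dots,d$. Call $i\ge1$ *upper* if $d-i$ is even, and *lower* otherwise. With positive parameters $r_i,\eta_i$, take

$$k_0=1,\quad k_i=r_i/\delta^2\ \text{(upper)},\quad k_i=\delta^2/r_i\ \text{(lower)},\quad h_i=(1+\delta^2\eta_i)k_i^2\ \ (i\ge0).$$

Put $t_{il}=(k_l/k_i)W_{il}^2-1$ and $G_{il}=\delta^2a_ik_it_{il}W_{il}$. Orthogonality of $W$ gives the exact formulas

$$\delta^2\dot W=G-WG^TW,\qquad\frac{\kappa_{y_i}}{k_i}=1+\sum_lW_{il}^2t_{il},$$

$$\frac{\lambda_{y_i}}{k_i^2}=\sum_lW_{il}^2t_{il}^2-\Big(\sum_lW_{il}^2t_{il}\Big)^2+\delta^2\sum_l\eta_lW_{il}^2(1+t_{il})^2.$$

Order each pair of distinct nonzero indices once, with the lower index first if their types differ. As coordinates near the identity use $W_{0i}=\delta x_i$ and $W_{ij}=\delta^2z_{ij}$. Then

$$W_{i0}=-\delta x_i+O(\delta^3),\qquad W_{ji}=-\delta^2(z_{ij}+x_ix_j)+O(\delta^4).$$

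Take $x_i>0$, and write $u_i=x_i^2$ and $t_i=r_iu_i-1$. Up to $O(\delta^2)$:

- $t_{ii}=0$;
- $t_{0i}=t_i$ for upper $i$, and $t_{i0}=t_i$ for lower $i$;
- $t_{ij}=r_ir_jz_{ij}^2-1$ for lower $i$ and upper $j$;
- all other $t_{il}$ equal $-1$.

Consequently $\delta^2a_ik_i\to\rho_i$, where

$$\frac1{\rho_0}=\eta_0+\sum_{\rm upper}u_it_i^2+\sum_{\rm lower}u_i,\qquad\frac1{\rho_i}=\begin{cases}\eta_i+u_i&\text{(upper)},\\ \eta_i+u_it_i^2&\text{(lower)}.\end{cases}\tag{13}$$

The entries of $G$ and $W-I$ are $O(\delta)$ when exactly one index is 0, and $O(\delta^2)$ otherwise. Off the diagonal $\delta^2S$ equals $GW^T$, so $\delta^2S\to\operatorname{diag}(\rho_i)$. Also,

$$\delta^2\dot W_{0i}=G_{0i}-G_{i0}+O(\delta^3),$$

$$\delta^2\dot W_{ij}=G_{ij}-G_{ji}-W_{i0}G_{j0}-G_{0i}W_{0j}+O(\delta^4).$$

All remainders are smooth in $\delta,x,z$. In the time $2t/\delta^2$, the field therefore has a $C^1$ limit on compact sets. With $v_i=\log u_i$, it satisfies

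$$\dot v_i=\rho_0t_i-\rho_i\ \text{(upper)},\qquad\dot v_i=\rho_it_i-\rho_0\ \text{(lower)}.\tag{14}$$

For lower $i$ and upper $j$,

$$2\dot z_{ij}=\rho_ir_ir_jz_{ij}^3-(\rho_i+\rho_j)z_{ij}+\rho_0x_ix_j.\tag{15}$$

For $i,j$ of the same type, $2\dot z_{ij}$ is $-(\rho_i+\rho_j)z_{ij}$ plus a function of $x$. The $z_{ij}$ do not appear in (14).

**Step 2: placing the eigenvalues.** Prescribe an equilibrium of (14) by its values $u_i$, $\rho_i=p_i$ and $\rho_0=1$. Then $t_i=p_i$ for upper $i$, and $t_i=1/p_i$ for lower $i$. This determines $r_i>0$, and (13) determines the $\eta_i$, whose positivity is checked below.

The equations (14) are coupled only through $\rho_0$. Their Jacobian is thus $\operatorname{diag}(q_i)$ plus a matrix of rank one. Its characteristic polynomial is

$$\prod_i(s-q_i)\Big(1+\sum_i\frac{R_i}{s-q_i}\Big),$$

where differentiation of (13) and (14) gives

$$\begin{aligned}R_i&=u_ip_i^2(2+3p_i),&q_i&=1+p_i+R_i/(2+3p_i)&&\text{(upper)},\\R_i&=-u_i,&q_i&=1+p_i+R_i(2+3/p_i)&&\text{(lower)}.\end{aligned}\tag{16}$$

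Take $q_i=i+3$ for $i<d$, and $q_d=L$ large. The characteristic polynomial equals a given monic $\chi$ when

$$R_i=\chi(q_i)\Big/\prod_{j\ne i}(q_i-q_j).$$

For $\chi=s^d$, $R_i$ has the sign $(-1)^{d-i}$ required by (16). Moreover $R_i=O(1/L)$ for $i<d$, and $R_d=L+O(1)$. The equations for $p_i$ in (16) then have simple roots, with

$$p_i\to i+2,\quad u_i=O(1/L)\quad(i<d),\qquad p_d=L+O(1),\quad u_dp_d^2\to\tfrac13.$$

By (13), $\eta_0\to2/3$, and all $\eta_i$ are positive for large $L$.

For fixed large $L$, this construction is smooth in $\chi$ near $s^d$, which gives condition 2 of Lemma 1. A rank-one perturbation of an invertible matrix has kernel of dimension at most one. So at $\chi=s^d$ there is a single Jordan block.

**Step 3: the other eigenvalues.** At this equilibrium put $z_{ij}=x_ix_j\xi$ in (15). It becomes

$$2\dot\xi=(1+p_i)(1+p_j)\xi^3-\Sigma\xi+1,\qquad\Sigma=p_i+p_j>5.$$

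The cubic is positive at 0. At $2/\Sigma$ it is at most $2(\Sigma+2)^2/\Sigma^3-1<0$. It therefore has three simple roots, and we choose the middle one, which is stable. The remaining $z_{ij}$ obey stable affine equations. Thus condition 1 holds.

**Step 4: the quadratic term.** Treat $\rho_0=\rho$ as a free variable. Since $q_i\ne0$, each equation $\dot v_i=0$ defines $u_i(\rho)$ near $\rho=1$. The equilibria correspond, with multiplicity, to the zeros of

$$\Phi(\rho)=\frac1\rho-\eta_0-\sum_{\rm upper}u_it_i^2-\sum_{\rm lower}u_i.$$

Put $U_i=u_i(\rho)/u_i(1)$ and let $L\to\infty$. For $i<d$, the defining equation tends smoothly to

$$\rho\big((1+p_i)U_i-1\big)=p_i\ \text{(upper)},\qquad(1+p_i)U_i-p_i=\rho\ \text{(lower)}.$$

These indices therefore contribute $O(1/L)$ to $\Phi$ and its derivatives. For $i=d$, the equation divided by $p_d$ tends to $\rho U_d=1$. Hence, in $C^2$,

$$\Phi(\rho)\to\frac1\rho-\frac23-\frac1{3\rho^3}.$$

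So $\Phi''(1)\to-2$, and condition 3 holds.

By Lemma 1, (A) and (B), the limit system simulates $f$ within $\varepsilon$ for suitable parameters. By (A), so does the sparse field for every small $\delta$. □

**Proof of Theorem 2:** Take $P$ from Lemma 2 and put $n_0=\deg P+1$. Part (a) follows from Lemma 3, since a sparse field is a $C^1$ limit of fields (2) of the required sources (Section 2.1).

For (b), let $\mathcal O$ be the set of parameters $(k_l,h_l)$ of $n_0$ sources whose sparse field simulates $f$ within $\varepsilon$, with $S+S^T>0$ on $N$. It is nonempty, open and invariant under the scaling of Section 2.1.

*Additional sources.* Suppose that $n_0$ of the $n$ sources of a sparse field have parameters in $\mathcal O$. The matrices $\operatorname{diag}(W,I)$, with $W\in SO(n_0)$, form an invariant submanifold.

For an additional source $j$, let $\xi_j$ consist of the entries of column $j$ in the first $n_0$ rows, and put $\rho_j=k_j^2/(h_j-k_j^2)>0$. By (3), the transverse linearization is

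$$\dot\xi_j=-(S^T+\rho_jI)\xi_j,\qquad\dot W_{jj'}=-(\rho_j+\rho_{j'})W_{jj'}.$$

It contracts uniformly along $N$. Thus $\operatorname{diag}(N,I)$ is asymptotically stable, and by (C) the whole field tracks $f$ within $\varepsilon$.

*The large-sample limit.* Let $e_l\in\mathbb R^T$ be the sample of source $l$, divided by its Euclidean norm. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. For $r=2,4,6$, the sums $T^{-r}\sum_ts_l(t)^r$ converge jointly in law to $(2/\pi)^r\sum_j\Gamma_j^{-r}$ [18]. Hence

$$\Big(\sum_te_l(t)^4,\ \sum_te_l(t)^6\Big)\Rightarrow\Big(\sum_jw_j^2,\ \sum_jw_j^3\Big),\qquad w_j=\frac{\Gamma_j^{-2}}{\sum_i\Gamma_i^{-2}}.\tag{17}$$

For $l\ne m$ we have $E|s_ls_m|^{3/4}<\infty$. So $\sum_t|s_l(t)s_m(t)|=O_P(T^{4/3})$, and $\sum_t|e_l(t)e_m(t)|\to0$ in probability. All mixed power sums of the $e_l$ therefore tend to zero.

The sample means are $O_P(1)$. Thus centering and symmetric whitening change each $e_l$ by $o_P(1)$ in norm, and change the power sums by $o_P(1)$.

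Write the outputs as $y_i=\sqrt T\,o_i$, with unit vectors $o_i$. For $i\ne j$, the sample version of $a_iC_{ij}$ is

$$\frac{\big(\sum_to_i^4-3/T\big)\sum_to_i^3o_j}{\sum_to_i^6-\big(\sum_to_i^4\big)^2}.$$

It follows that the sample field converges in law, in $C^1$, to a sparse field whose pairs $(k_l,h_l)$ are independent copies of the limit in (17). They satisfy $h_l>k_l^2$ almost surely, because the $w_j$ are distinct.

*The set $\mathcal O$ has positive probability.* Every finite decreasing probability vector $(w_j^*)$ lies in the $\ell^1$ support of $(w_j)$. Indeed, for small $\zeta$ the following event has positive probability: the Poisson points in $(0,1)$ are close to the numbers $\zeta/\sqrt{w_j^*}$, and the other points contribute at most 2 to $\sum\Gamma_j^{-2}$.

Now let $h>k^2$ with $k>0$, and let $K$ be small. Take atoms of size $Kh/k$ with total mass close to $k^2/h<1$, and spread the remaining mass very finely. Then $\sum w_j^2\sim Kk$ and $\sum w_j^3\sim K^2h$ as $K\to0$. Since $\mathcal O$ is open and scale invariant, it has some probability $p>0$.

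Among $\lfloor n/n_0\rfloor$ disjoint groups of sources, at least one lies in $\mathcal O$ with probability $1-(1-p)^{\lfloor n/n_0\rfloor}$. Tracking is an open property, so the portmanteau theorem gives (b). □

**Remark 1.** Take for $f$ an Anosov flow. The linearization of $(f,\omega)$ does not depend on $\omega$, so its expanding cone field survives an error of size $\varepsilon$ for small $\varepsilon$. Part (a) then gives, robustly, an attracting manifold on which every trajectory has a positive Lyapunov exponent. The horseshoe of Theorem 1, by contrast, is not attracting.

**Remark 2.** The cycle of Theorem 1 and the manifolds of Theorem 2(a) lie in trapping regions on which $\Omega\ne0$. Such a region also traps (1) for every sufficiently small constant step. So the discrete algorithm fails to converge from an open set of initial points. By the law of large numbers, this remains true almost surely for all sufficiently long independent samples of these sources.

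**Remark 3.** Part (b) needs no tuning of the sources, and they are identically distributed. Their moments are infinite, however, so they do not meet the assumption in [1] that expectations are estimated accurately.

## 5. CONCLUSION

The cubic estimate of [1] removes spurious minima in the case treated there, but it also removes the cost function which guarantees descent. Convergence can fail with three sources, the smallest possible number. With enough sources, the trajectories can follow any prescribed smooth flow on a closed manifold, in the approximate sense of Definition 1. A general convergence theorem must therefore restrict the sources or change the algorithm.

The oscillations constructed here have small amplitude, and we have not estimated their basins. We have also not settled whether the theorem of [1] extends to three or more identically distributed sources with finite sixth moments.

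## REFERENCES

[1] M. Babaie-Zadeh, B. Bahmani, and C. Jutten, "ICA by mutual information minimization: an approach for avoiding local minima", in *Proc. EUSIPCO*, 2005.

[2] F. Vrins, D.-T. Pham, and M. Verleysen, "Mixing and non-mixing local minima of the entropy contrast for blind source separation", *IEEE Trans. Information Theory*, vol. 53, no. 3, 2007.

[3] D.-T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach", *IEEE Trans. Signal Processing*, vol. 45, no. 7, 1997.

[4] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm", arXiv:1408.6693, 2014.

[5] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape", *Race to the Bottom* (blog), 2024, revised 2026; D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group", arXiv:2607.12431, 2026.

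[6] K. J. A. Cox and P. R. Adams, "Hebbian crosstalk prevents nonlinear unsupervised learning", arXiv:0802.2967, 2008.

[7] J. C. Lv et al., "Stability and chaos of a class of learning algorithms for ICA neural networks", *Neural Processing Letters*, vol. 28, 2008.

[8] N. Fenichel, "Persistence and smoothness of invariant manifolds for flows", *Indiana Univ. Math. J.*, vol. 21, 1971; "Geometric singular perturbation theory for ordinary differential equations", *J. Differential Equations*, vol. 31, 1979.

[9] M. Hirsch, C. Pugh, and M. Shub, *Invariant Manifolds*, Springer, 1977.

[10] F. W. Wilson, "Smoothing derivatives of functions and applications", *Trans. Amer. Math. Soc.*, vol. 139, 1969.

[11] S. Ibáñez and J. A. Rodríguez, "Shil'nikov configurations in any generic unfolding of the codimension-three nilpotent singularity on $\mathbb R^3$", *J. Differential Equations*, vol. 208, pp. 147–175, 2005.

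[12] P. G. Barrientos, S. Ibáñez, and J. A. Rodríguez, "Heteroclinic cycles arising in generic unfoldings of nilpotent singularities", *J. Dynam. Differential Equations*, vol. 23, 2011; arXiv:1507.06249.

[13] P. Comon, "Independent component analysis, a new concept?", *Signal Processing*, vol. 36, no. 3, pp. 287–314, 1994.

[14] D. Wilczak, "The existence of Shilnikov homoclinic orbits in the Michelson system: a computer assisted proof", *Found. Comput. Math.*, vol. 6, pp. 495–535, 2006.

[15] L. P. Shilnikov, "A contribution to the problem of the structure of an extended neighborhood of a rough equilibrium state of saddle-focus type", *Math. USSR Sbornik*, vol. 10, 1970.

[16] P. Poláčik, "High-dimensional ω-limit sets and chaos in scalar parabolic equations", *J. Differential Equations*, vol. 119, 1995; S. A. Vakulenko, "Dissipative systems generating any structurally stable chaos", *Adv. Differential Equations*, vol. 5, 2000.

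[17] F. Stelzer and S. Yanchuk, "Emulating complex networks with a single delay differential equation", arXiv:2012.12222, 2020.

[18] R. LePage, M. Woodroofe, and J. Zinn, "Convergence to a stable distribution via order statistics", *Ann. Probab.*, vol. 9, 1981.
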